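\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathptmx}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ZZ}{\mathbb{Z}^{+}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\st}[1]{\langle #1\rangle}

\begin{document}

\title{Infinitely many bets and the extension of coherent prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prices that are coherent in de Finetti's sense extend coherently from any collection of events to the field it generates. Can infinitely many bets enforce more than finite additivity without destroying this extension property? We assume of a betting system only that it contains the finite Dutch books and is stable under a change of sample space. We prove that the extension property forces its coherent prices to be exactly de Finetti's in each of three cases: the system uses countably many bets and accepts the uniform distribution; it uses any number of bets, permits averaging over a fair coin and accepts all countably additive probabilities; or its books are pointwise convergent series with a uniform loss. The second case rests on a theorem about measures: every finitely additive probability is a marginal of every finitely additive extension, to all sets, of a suitable countably additive probability. Finally, for uncountable $\kappa$, some system with fewer than $\kappa$ bets and the extension property characterizes countable additivity if and only if $\kappa$ satisfies a real-valued form of $\omega_1$-strong compactness.
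\end{abstract}

\maketitle

\section{Betting Systems}

In de Finetti's \cite{deFinetti} account of probability, you announce a price $P(A)$ for each event $A$ in a collection $\cC$ of subsets of a nonempty sample space $\Omega$. A broker then chooses finitely many events $A_i\in\cC$ and real stakes $\alpha_i$, which leaves you with the balance $\sum_i\alpha_i(I_{A_i}-P(A_i))$. Your prices are coherent if the broker cannot make this balance negative at every outcome. Two theorems support this standard. First, coherent prices on a field are the same as finitely additive probabilities. Second, coherent prices on an arbitrary $\cC$ extend to a finitely additive probability on the power set $\cP(\Omega)$, and in particular on the field $\cF(\cC)$ generated by $\cC$ \cite{Heath}. Without the second theorem, you could pass the test and still have no acceptable way to price the unions and intersections of the events you have already priced.

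Adams \cite{Adams}, Beam \cite{Beam} and Stern and Kadane \cite{SK} let the broker choose a sequence of bets. Write $f_i=\alpha_i(I_{A_i}-P(A_i))$. The broker wins if $\sum_i f_i\le-\epsilon$ on $\Omega$ for some $\epsilon>0$. In the numbering of \cite{SK}, the permitted sequences are as follows.
\begin{itemize}
\item[] \textbf{System 1}: all but finitely many stakes vanish.
\item[] \textbf{System 2}: $\sum_i|\alpha_i|P(A_i)$ is finite and $\sum_i f_i$ converges everywhere.
\item[] \textbf{System 2B}: $\sum_i|f_i|$ is a bounded function.
\item[] \textbf{System 2A}: $\sum_i|f_i|$ is finite everywhere.
\item[] \textbf{System 3}: $\sum_i\alpha_iP(A_i)$ converges and $\sum_i f_i$ converges everywhere.
\end{itemize}
On a field, coherence in systems 2, 2B and 2A is countable additivity, while system 3 rejects even the uniform distribution \cite{Beam,SK}. Thus the first theorem has countable analogues. Stern and Kadane ask whether the second one does, and give a counterexample in each of the four infinite systems.

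Their examples leave three possibilities open. The four convergence conditions might simply be the wrong ones. Countable additivity might be too much to ask, and a weaker axiom might still be enforceable (Howson \cite{Howson} argues for a rule weaker than countable additivity). Or countably many bets might be too few. We study all three. This requires a definition of a betting system which does not depend on how an infinite portfolio is settled, so we record only the prices against which the broker wins.

A \emph{priced family} on $\Omega$ is an indexed family $(A_i,p_i)_{i\in I}$ with $A_i\subset\Omega$ and $p_i\in\mathbb{R}$.

\begin{definition}
\label{system}
A betting system $\Pi$ designates, for every sample space, certain priced families as books, subject to two conditions.
\begin{enumerate}[label=(B\arabic*)]
\item If $I$ is finite and $\sum_i\alpha_i(I_{A_i}-p_i)<0$ on $\Omega$ for some stakes $\alpha_i$, then $(A_i,p_i)_{i\in I}$ is a book.
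\item If $(A_i,p_i)_{i\in I}$ is a book on $\Omega$ and $\varphi:\Omega'\to\Omega$ is a map, then $(\varphi^{-1}(A_i),p_i)_{i\in I}$ is a book on $\Omega'$.
\end{enumerate}
An assignment $P:\cC\to\mathbb{R}$ is coherent in $\Pi$ if there is no book $(A_i,P(A_i))_{i\in I}$ with all $A_i\in\cC$. Two systems are equivalent if they have the same coherent assignments.
\end{definition}

Condition (B2) says that a sure loss remains one when outcomes are described in more detail or some outcomes are ruled out. The five systems above satisfy both conditions, with $p_i$ in place of $P(A_i)$. So do their variants in which the partial sums must be bounded, the series is evaluated by Ces\`aro means or by its upper limit, or the loss need not be uniform.

\begin{definition}
\label{extension}
$\Pi$ has the extension property if every coherent $P$ on every $\cC$ has a coherent extension to $\cF(\cC)$. It has the countable extension property if every such $P$ has a coherent extension to $\cC\cup\cD$ whenever $\cD\subset\cF(\cC)$ is countable.
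\end{definition}

The first property implies the second. We also need a randomization in the manner of Raiffa \cite{Raiffa}. Add the toss of a coin to the sample space. For $E\subset\Omega$, the \emph{guess of $E$} is the event that the coin correctly predicts whether $E$ occurs:
\[
g(E)=\{(w,c)\in\Omega\times\{0,1\}:c=I_E(w)\}.
\]

\begin{definition}
\label{kinds}
A betting system is

\textbf{countable} if every book has a countable index set;

\textbf{symmetric} if, whenever each entry of a book on $\Omega\times\{0,1\}$ has the form $(A\times\{0,1\},p)$ or $(g(E),\frac12)$, replacing these entries by $(A,p)$ and $(\Omega,1)$, respectively, gives a book on $\Omega$;

\textbf{convergent} if every book is indexed by a finite set or by $\ZZ=\{1,2,\ldots\}$, and admits stakes $\alpha_i$ and $\epsilon>0$ such that $\sum_i\alpha_i(I_{A_i}-p_i)$ converges at every outcome to a value at most $-\epsilon$.
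\end{definition}

Symmetry says that the broker may average a winning portfolio over the two faces of the coin. Indeed, averaging turns a stake $\alpha$ on a guess into a stake $\alpha/2$ on the sure event. It does not change the price of any bet, and it replaces each partial balance by the mean of two of its values. Hence it preserves convergence, absolute convergence, uniform bounds and upper bounds on upper limits. The five systems and the variants mentioned above are therefore symmetric. Symmetry places no limit on the number of bets.

We prove that a system with the extension property is equivalent to system 1 if it is countable and the uniform distribution is coherent (Section \ref{secCountable}), if it is symmetric and all countably additive probabilities are coherent (Section \ref{secSymmetric}), or if it is convergent (Section \ref{secConvergent}). In each case the broker cannot defeat a single finitely additive probability. Section \ref{secNumber} drops the three conditions of Definition \ref{kinds} and determines exactly how many bets are then needed to justify countable additivity while keeping the extension property. The answer is a large cardinal.

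Besides \cite{SK}, the closest earlier results are the obstructions to extending countably additive measures to all sets, due to Banach and Kuratowski \cite{BK} and Ulam \cite{Ulam}. They concern one axiom, whereas we have to treat every axiom that goes beyond finite additivity. In the positive direction, closure under limits is known to produce countably additive measures under topological assumptions \cite{CKPS,Delbaen}. On general measurable spaces, \cite{LRR} obtains a duality using a closure defined through the measures themselves. The form of our results is modelled on Lindstr\"om's characterization of first-order logic \cite{Lindstrom} and on the work of Makowsky and Shelah \cite{MS}, which derives compactness of a logic from amalgamation properties.

Three lemmas are used throughout. Probabilities are always defined on fields. We say that $P$ on $\cC\subset\cP(\Omega)$ is a \emph{marginal} of $P'$ on $\cC'\subset\cP(\Omega')$ if there is a map $\varphi:\Omega'\to\Omega$ such that $\varphi^{-1}(A)\in\cC'$ and $P'(\varphi^{-1}(A))=P(A)$ for all $A\in\cC$. Restrictions are marginals.

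\begin{lemma}
\label{basic}
In every betting system, marginals of coherent assignments are coherent, and every coherent assignment extends to a finitely additive probability on $\cP(\Omega)$. Hence a system is equivalent to system 1 iff all finitely additive probabilities are coherent in it.
\end{lemma}

\begin{proof}
By (B2), a book against a marginal of $P'$ gives a book against $P'$. By (B1), a coherent assignment is coherent in system 1, so \cite{Heath} applies. The last statement follows from the first two.
\end{proof}

Let $P$ be an assignment on $\cC$ with $\Omega\in\cC$ and $P(\Omega)=1$, and let $\Omega\in\cE\subset\cP(\Omega)$. Define the assignment $P^{\cE}$ on the sample space $\Omega\times\{0,1\}$ by
\[
P^{\cE}(A\times\{0,1\})=P(A)\quad(A\in\cC),\qquad P^{\cE}(g(E))=\tfrac12\quad(E\in\cE).
\]
The guesses bring the members of $\cE$ into the generated field without pricing them.

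\begin{lemma}
\label{coin}
The field generated by the domain of $P^{\cE}$ contains $E\times\{0\}$ and $E\times\{1\}$ for every $E\in\cE$. In a symmetric system, if $P$ is coherent, then so is $P^{\cE}$.
\end{lemma}

\begin{proof}
We have $E\times\{1\}=g(E)\cap g(\Omega)$ and $E\times\{0\}=g(E)^c\cap g(\Omega)^c$. Since $P(\Omega)=1$, symmetry turns a book against $P^{\cE}$ into a book against $P$.
\end{proof}

Next, we recall Stone's representation. Let $P$ be a finitely additive probability on a field $\cF\subset\cP(\Omega)$. Let $K$ be the set of $y\in\{0,1\}^{\cF}$ such that, for every finite $s\subset\cF$, some $w\in\Omega$ satisfies $I_A(w)=y_A$ for all $A\in s$. Choose such a point $w=\psi(y,s)$, in a way that depends only on $s$ and $(y_A)_{A\in s}$. The set $K$ is closed, hence compact. The map
\[
A\mapsto\st{A}=\{y\in K:y_A=1\}
\]
is an isomorphism of $\cF$ onto a field of clopen subsets of $K$. By compactness, $\nu(\st{A})=P(A)$ is countably additive on this field. We also write $\nu$ for its countably additive extension to the generated $\sigma$-field, and call $(K,\nu)$ the \emph{compact model} of $P$.

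The following lemma recovers $P$ from its compact model. It is the counterpart for probabilities of the usual argument that regular ultrapowers are universal.

\begin{lemma}
\label{transfer}
Let $Q$ be a finitely additive probability on $\cP(W)$. Let $h:W\to K$, and let $s$ map $W$ to the finite subsets of $\cF$. Suppose that
\[
Q(h\in\st{A})=P(A)\quad\text{and}\quad Q(A\in s)=1\qquad\text{for all }A\in\cF.
\]
Then $\varphi(v)=\psi(h(v),s(v))$ satisfies $Q(\varphi^{-1}(A))=P(A)$ for all $A\in\cF$.
\end{lemma}

\begin{proof}
If $A\in s(v)$, then $\varphi(v)\in A$ iff $h(v)\in\st{A}$. Thus $\varphi^{-1}(A)$ and $h^{-1}(\st{A})$ differ by a $Q$-null set.
\end{proof}

\section{Countable betting systems}
\label{secCountable}

Theorem \ref{thmCountable} shows that no choice of convergence conditions repairs the counterexamples of \cite{SK}. By the uniform distribution we mean Lebesgue measure $\ell$ on the Borel subsets of $[0,1]$.

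\begin{theorem}
\label{thmCountable}
Let $\Pi$ be a countable betting system in which the uniform distribution is coherent. If $\Pi$ has the countable extension property, then $\Pi$ is equivalent to system 1.
\end{theorem}

\begin{proof}
The events of a book generate a countable field. By Lemma \ref{basic}, it is therefore enough to show that a finitely additive probability $P$ on a countable field is coherent. Its compact model $(K,\nu)$ is metrizable, so some Borel map $h:[0,1]\to K$ carries $\ell$ to $\nu$. Example \ref{universal} provides a coherent assignment to which Lemma \ref{twoSteps} applies, with $Y=[0,1]$ and this $h$.
\end{proof}

In this section $X=[0,1]^{\ZZ}$. For $t\in[0,1]$, let $G_t$ be the set of sequences $x\in X$ in which $t$ appears. Let $n_t(x)$ be the least $n$ with $x_n=t$, and put $n_t(x)=0$ if $x\notin G_t$.

\begin{example}
\label{universal}
On $X\times[0,1]$, let $R(G_t\times[0,1])=1$ for all $t\in[0,1]$, and let $R(X\times B)=\ell(B)$ for all Borel $B\subset[0,1]$. Let $\cB$ be the Borel $\sigma$-field of $X\times[0,1]$. Then $R^{\cB}$ is coherent in every countable betting system in which the uniform distribution is coherent.
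\end{example}

\begin{proof}
A countable part of the domain of $R^{\cB}$ involves countably many of the sets $G_t$. Let $x$ be a sequence which lists the corresponding numbers $t$. Consider the product of the point mass at $x$, the measure $\ell$ and a fair coin. It gives probability $\frac12$ to the guess of every Borel set, so it agrees with $R^{\cB}$ on this countable part. It is also a marginal of $\ell$, through the map $u\mapsto(x,2u-c,c)$ with $c=I_{(1/2,1]}(u)$. By Lemma \ref{basic}, every countable restriction of $R^{\cB}$ is coherent. Since books are countable, $R^{\cB}$ is coherent.
\end{proof}

\begin{lemma}
\label{twoSteps}
Let $\Pi$ have the countable extension property, and let $P$ be a finitely additive probability on a countable field $\cF$, with compact model $(K,\nu)$. Let $Y$ be a compact metric space, $h:Y\to K$ a Borel map, and $\cB$ the Borel $\sigma$-field of $X\times Y$. Suppose that an assignment $R$ on $X\times Y$ satisfies
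\[
R(G_t\times Y)=1\quad(t\in[0,1]),\qquad R\big(X\times h^{-1}(\st{A})\big)=P(A)\quad(A\in\cF).
\]
If $R^{\cB}$ is coherent, then $P$ is coherent.
\end{lemma}

\begin{proof}
By Lemma \ref{coin}, the field generated by the domain of $R^{\cB}$ contains every Borel subset of $X\times Y\times\{0,1\}$. We use the countable extension property twice.

First, extend $R^{\cB}$ to a coherent $R_1$ which prices the events $\{x_n\in J\}$, where $n\in\ZZ$ and $J$ is an open interval with rational endpoints. Put
\[
a_n(t)=\inf\{R_1(x_n\in J):t\in J\}.
\]
Distinct numbers $t_1,\ldots,t_k$ lie in disjoint intervals, so $\sum_j a_n(t_j)\le1$ by Lemma \ref{basic}. Hence, for each $n$, only countably many $t$ have $a_n(t)>0$. As in Ulam's argument \cite{Ulam}, we can therefore fix $t\in[0,1]$ such that $a_n(t)=0$ for every $n$.

List $\cF$ as $A_1,A_2,\ldots$, allowing repetitions, and define
\[
s(x)=\{A_k:1\le k\le n_t(x)\},\qquad \varphi(x,y,c)=\psi(h(y),s(x)).
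\]
The value of $\varphi$ is determined by $n_t(x)$ and by the coordinates of $h(y)$ in $s(x)$. So $\varphi$ is constant on each cell of a countable Borel partition, and the sets $\varphi^{-1}(A_k)$ are Borel. Extend $R_1$ to a coherent $R_2$ which prices these countably many sets.

Let $Q$ be a finitely additive probability on all subsets of $X\times Y\times\{0,1\}$ which extends $R_2$. Then $Q(x\in G_t)=1$, and $Q(x_n=t)\le a_n(t)=0$ for every $n$. It follows that $Q(n_t\ge k)=1$, and hence $Q(A_k\in s)=1$, for every $k$. Lemma \ref{transfer} gives $R_2(\varphi^{-1}(A))=P(A)$ for all $A\in\cF$. Thus $P$ is a marginal of the coherent assignment $R_2$.
\end{proof}

Notice that the single assignment of Example \ref{universal} serves for all systems and all $P$, and that it prices only Borel subsets of a compact metric space. It prices uncountably many of them, and this cannot be avoided. If the books are the countable priced families which no countably additive probability fits, then coherent assignments on countable collections do extend coherently.

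The hypothesis on the uniform distribution cannot be omitted either.

\begin{example}
\label{points}
Let the books be the countable priced families for which no $w\in\Omega$ satisfies $I_{A_i}(w)=p_i$ for all $i$. This is a countable betting system with the extension property, and its coherent assignments take only the values $0$ and $1$.
\end{example}

\begin{proof}
An outcome which matches the prices makes every finite balance zero, which gives (B1). Condition (B2) is immediate. Let $P$ be coherent on $\cC$, and let $E$ be a Boolean combination of $A_1,\ldots,A_k\in\cC$. Give $E$ the price $I_E(w)$, where $w$ matches the prices of $A_1,\ldots,A_k$. Any countably many prices in $\cC$ are matched by one outcome. Hence the new prices are well defined and coherent.
\end{proof}

For a system which is both countable and symmetric, something can be said with no hypothesis on which probabilities are coherent. Such a system never rejects a probability merely for failing to be countably additive.

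\begin{corollary}
\label{finitary}
Let $\Pi$ be countable and symmetric, with the countable extension property. A finitely additive probability $P$ on a countable field $\cF$ is coherent iff the countably additive probability $\nu$ on the field $\{\st{A}:A\in\cF\}$ is coherent.
\end{corollary}

\begin{proof}
The latter is a marginal of $P$ through $w\mapsto(I_A(w))_{A\in\cF}$. Conversely, suppose that it is coherent. On $X\times K$, put $R(G_t\times K)=1$ and $R(X\times\st{A})=P(A)$. Each countable restriction of $R$ is a marginal of it, through $y\mapsto(x,y)$ for a suitable $x$. Hence $R$ is coherent, and so is $R^{\cB}$ by Lemma \ref{coin}. Apply Lemma \ref{twoSteps} with $Y=K$ and $h$ the identity.
\end{proof}

\section{Symmetric betting systems}
\label{secSymmetric}

We now allow the broker any number of bets. Theorem \ref{thmSymmetric} shows that this does not help as long as portfolios may be averaged over a coin.

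\begin{theorem}
\label{thmSymmetric}
Let $\Pi$ be a symmetric betting system in which every countably additive probability is coherent. If $\Pi$ has the extension property, then $\Pi$ is equivalent to system 1.
\end{theorem}

\begin{proof}
Let $P$ be a finitely additive probability, and take $(W,\Sigma,\mu)$ from Theorem \ref{thmMarginal}. By hypothesis $\mu$ is coherent. By Lemma \ref{coin}, $\mu^{\cP(W)}$ is coherent and its domain generates the field $\cP(W\times\{0,1\})$. Extend it coherently to this field, and let $Q$ be the marginal of the extension on $\cP(W)$. Then $Q$ is a coherent finitely additive extension of $\mu$. Since $P$ is a marginal of $Q$, it is coherent.
\end{proof}

The next theorem does not mention bets.

\begin{theorem}
\label{thmMarginal}
For every finitely additive probability $P$ on a field $\cF$, there is a countably additive probability space $(W,\Sigma,\mu)$ such that $P$ is a marginal of every finitely additive probability on $\cP(W)$ which extends $\mu$.
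\end{theorem}

\begin{proof}
Choose an infinite cardinal $\lambda\ge|\cF|$ with $\lambda^{\aleph_0}=\lambda$, for instance $\lambda=2^{|\cF|+\aleph_0}$. Let $\theta=\lambda^+$ and $X=\theta^{\ZZ}$. For $\xi<\theta$, let $G_\xi$ be the set of sequences in which $\xi$ appears. Countable intersections of these sets are nonempty. Give probability $1$ to every set which contains such an intersection, and probability $0$ to the complements of these sets. This defines a countably additive probability $m$ on a $\sigma$-field of subsets of $X$. Let $W=X\times K$ and $\mu=m\times\nu$, where $(K,\nu)$ is the compact model of $P$.

Let $Q$ be a finitely additive probability on $\cP(W)$ which extends $\mu$. Apply Lemma \ref{regular} to $R(E)=Q(E\times K)$, obtaining $T$ and $N$. Choose an injection $e:\cF\to T$ and put
\[
h(x,y)=y,\qquad s(x,y)=\big\{A\in\cF:e(A)\in\{x_1,\ldots,x_{N(x)}\}\big\}.
\]
Each $s(x,y)$ is finite. For every $A\in\cF$ we have $Q(A\in s)=1$ and $Q(h\in\st{A})=\nu(\st{A})=P(A)$. By Lemma \ref{transfer}, $P$ is a marginal of $Q$.
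\end{proof}

It remains to pass from a countable list, which contains each of $\lambda^+$ points with probability one, to a finite list, which does the same for $\lambda$ points. For two-valued probabilities this is a case of Lipparini's theorem on regular ultrafilters \cite{Lipparini}; see also \cite[Theorem 2.13]{Lipparini2}. There the positions of the points in the list are linearly ordered modulo the ultrafilter. For a general probability their order is random, and we work with the events on which a position exceeds those of all earlier points.

\begin{lemma}
\label{regular}
Let $\lambda$, $\theta$, $X$ and $G_\xi$ be as above. Let $R$ be a finitely additive probability on $\cP(X)$ with $R(G_\xi)=1$ for all $\xi<\theta$. There are $T\subset\theta$ of cardinality $\lambda$ and $N:X\to\{0,1,2,\ldots\}$ such that
\[
R\big(\{x:\xi\in\{x_1,\ldots,x_{N(x)}\}\}\big)=1\qquad\text{for all }\xi\in T.
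\]
\end{lemma}

\begin{proof}
Let $n_\xi(x)$ be the least $n$ with $x_n=\xi$, and put $n_\xi(x)=0$ if $x\notin G_\xi$. Let $\rho$ be the countably additive probability in the compact model of $R$. All almost sure statements refer to $\rho$. Recall that every family of measurable sets has an essential union, that is, the union of a countable subfamily which almost surely contains each member of the family.

\textbf{Step 1.} For each $\xi<\theta$, choose a countable $B_\xi\subset\xi$ such that
\[
H_\xi=\bigcup_{\eta\in B_\xi}\st{n_\xi\le n_\eta}
\]
is an essential union of the sets $\st{n_\xi\le n_\eta}$, $\eta<\xi$. Let $L_\xi$ be the complement of $H_\xi$. Then
\begin{equation}
\label{record}
L_\zeta\subset\st{n_\xi<n_\zeta}\ \text{ a.s.}\qquad\text{whenever }\xi<\zeta.
\end{equation}
The cardinal $\theta$ is regular and larger than $\omega_1$, so the ordinals $\xi<\theta$ of cofinality $\omega_1$ form a stationary set. On this set $\sup B_\xi<\xi$. By Fodor's lemma \cite[Chapter 8]{Jech}, $\sup B_\xi$ has one and the same value $\beta<\theta$ for $\theta$ many $\xi$. The ordinal $\beta+1$ has at most $\lambda^{\aleph_0}=\lambda$ countable subsets. Hence there are a countable set $B$ and a set $S\subset\theta$ of cardinality $\theta$ such that $B_\xi=B$ for all $\xi\in S$.

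\textbf{Step 2.} For $\gamma<\theta$, let $U_\gamma$ be an essential union of the sets $L_\zeta$ with $\zeta\in S$ and $\zeta\ge\gamma$. The sets $U_\gamma$ decrease almost surely as $\gamma$ increases. Since $\theta$ has uncountable cofinality, $\rho(U_\gamma)$ attains its infimum at some $\gamma_0$. Thus $U_\gamma=U_{\gamma_0}$ a.s.\ for every $\gamma\ge\gamma_0$.

Choose $T\subset S\setminus\gamma_0$ of cardinality $\lambda$, and then $\gamma_1<\theta$ larger than every element of $T$. Write $U_{\gamma_1}=\bigcup_{\zeta\in B'}L_\zeta$, with $B'\subset S\setminus\gamma_1$ countable. For $\xi\in T$, equation \eqref{record} gives, almost surely,
\[
L_\xi\subset U_{\gamma_0}=U_{\gamma_1}\subset\bigcup_{\zeta\in B'}\st{n_\xi<n_\zeta}.
\]
The complement of $L_\xi$ is $\bigcup_{\eta\in B}\st{n_\xi\le n_\eta}$. Therefore the sets $\st{n_\xi\le n_\eta}$ with $\eta\in B\cup B'$ cover almost all of the compact model. List $B\cup B'$ as $\eta_1,\eta_2,\ldots$, allowing repetitions. Since $\rho$ is countably additive,
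\begin{equation}
\label{dominate}
\lim_{k\to\infty}R\Big(n_\xi\le\max_{j\le k}n_{\eta_j}\Big)
=\lim_{k\to\infty}\rho\Big(\bigcup_{j\le k}\st{n_\xi\le n_{\eta_j}}\Big)=1
\qquad\text{for all }\xi\in T.
\end{equation}

\textbf{Step 3.} For fixed $n$, the sets $\{x_n=\tau\}$, $\tau<\theta$, are disjoint, so only countably many of them have positive probability. Choose $\tau$ such that $R(x_n=\tau)=0$ for every $n$. Since $R(G_\tau)=1$, we have $R(n_\tau\ge k)=1$ for every $k$. Define
\[
N(x)=\max\{n_{\eta_j}(x):1\le j\le n_\tau(x)\},
\]
where the empty maximum is $0$. For every $k$, the inequality $N\ge\max_{j\le k}n_{\eta_j}$ holds with $R$-probability one. By \eqref{dominate}, $R(n_\xi\le N)=1$ for every $\xi\in T$. Together with $R(G_\xi)=1$, this proves the lemma.
\end{proof}

The map in Theorem \ref{thmMarginal} depends on the extension. It can be made surjective by adding to $W$ a copy of $\Omega$ of probability zero. Hence Theorem \ref{thmSymmetric} needs (B2) only for surjections.

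One of de Finetti's objections to countable additivity is that it may prevent you from assigning a probability to every event. Theorem \ref{thmMarginal} shows that this objection applies to every intermediate axiom which is inherited by marginals.

\begin{corollary}
\label{classes}
Let $\mathcal{K}$ be a class of finitely additive probabilities which contains the countably additive ones and is closed under marginals. If every member of $\mathcal{K}$ has an extension in $\mathcal{K}$ to all subsets of its sample space, then $\mathcal{K}$ contains every finitely additive probability.
\end{corollary}

\begin{proof}
Given $P$, extend the measure $\mu$ of Theorem \ref{thmMarginal} within $\mathcal{K}$ and take a marginal.
\end{proof}

\section{Convergent betting systems}
\label{secConvergent}

Theorems \ref{thmCountable} and \ref{thmSymmetric} do not apply to system 3, which rejects the uniform distribution. Theorem \ref{thmConvergent} covers every system whose books are books of system 3, with no assumption about which probabilities are coherent. Its proof uses only countable collections of events.

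\begin{theorem}
\label{thmConvergent}
Let $\Pi$ be a convergent betting system. If every coherent assignment on a countable $\cC$ has a coherent extension to $\cF(\cC)$, then $\Pi$ is equivalent to system 1.
\end{theorem}

\begin{proof}
Suppose that there is a book against a finitely additive probability $P$ on $\Omega$. List its events as $A_1,A_2,\ldots$, allowing repetitions. Let $\Omega'$ be the disjoint union of $\Omega$ and $Z=\{0,1\}^{\ZZ}$, and put
\begin{equation}
\label{padding}
A'_j=A_j\cup\{z\in Z:z_j=1\},\qquad P'(A'_j)=P(A_j),\qquad P'(Z)=0.
\end{equation}
The events $Z,A'_1,A'_2,\ldots$ are distinct, so $P'$ is well defined. By Lemma \ref{schur}, $P'$ is coherent. Let $Q$ be a coherent extension to the generated field. It is a finitely additive probability.

Fix $w_0\in\Omega$, and let $\varphi:\Omega'\to\Omega$ be the identity on $\Omega$ and equal to $w_0$ on $Z$. Then $\varphi^{-1}(A_j)$ is either $A'_j\cup Z$ or $A'_j\setminus Z$. Since $Q(Z)=0$, we get $Q(\varphi^{-1}(A_j))=P(A_j)$. By (B2), the book against $P$ gives a book against $Q$, a contradiction.
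\end{proof}

The cube $Z$ is suggested by \cite[Example 2]{SK}. It has price zero, but the broker's series still has to converge on it. We use the Hahn--Schur theorem \cite{Swartz}: if $a_n\in\ell^1$ and $\sum_{j\in E}a_{n,j}$ converges as $n\to\infty$ for every $E\subset\ZZ$, then $(a_n)$ converges in the norm of $\ell^1$.

\begin{lemma}
\label{schur}
If $P$ is a finitely additive probability, then the assignment $P'$ in \eqref{padding} is coherent in every convergent betting system.
\end{lemma}

\begin{proof}
Suppose that a series of bets against $P'$ converges everywhere on $\Omega'$ to values at most $-\epsilon<0$. Collect the stakes on each event, and write the $n$th partial sum as
\[
S_n=b_nI_Z+\sum_j a_{n,j}\big(I_{A'_j}-P(A_j)\big),
\]
where each $a_n$ has finite support. Let $\mathbf{0}\in Z$ be the zero sequence. For every $z\in Z$, the numbers
\[
S_n(z)-S_n(\mathbf{0})=\sum_j a_{n,j}z_j
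\]
converge. Hence $(a_n)$ converges in $\ell^1$. On $\Omega$ we have $|S_n-S_k|\le\|a_n-a_k\|_1$, so $S_n$ converges uniformly on $\Omega$. Therefore $S_n\le-\epsilon/2$ on $\Omega$ for large $n$. But the restriction of $S_n$ to $\Omega$ is a simple function with $P$-expectation zero, a contradiction.
\end{proof}

\section{The Number of Bets}
\label{secNumber}

Some restriction on the system is needed in the preceding theorems. One could declare to be a book every priced family, of any size, which no countably additive probability fits. This system has the extension property by definition. We now determine when the size of its books can be bounded, and when any system with books of bounded size can do even part of its work.

Let $\kappa$ be an uncountable cardinal. A system \emph{has fewer than $\kappa$ bets} if all its books have index sets of cardinality less than $\kappa$. A family $\cG$ of subsets of a nonempty set $X$ is \emph{$\kappa$-centered} if any fewer than $\kappa$ of its members have a common point. A probability \emph{supports} $\cG$ if it gives probability $1$ to each member of $\cG$. A \emph{null cover} for a probability is a countable family of events of probability $0$ whose union is the sample space. De Finetti's fair lottery on the integers has a null cover, and a countably additive probability has none.

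\begin{theorem}
\label{thmNumber}
Let $\kappa$ be an uncountable cardinal. Among the betting systems which have fewer than $\kappa$ bets and the extension property:
\begin{enumerate}[label=(\alph*)]
\item There is one whose coherent assignments on fields are exactly the countably additive probabilities iff, for every $X$, every $\kappa$-centered family on $X$ is supported by a countably additive probability on $\cP(X)$.
\item There is one in which every countably additive probability is coherent, and some finitely additive probability on a countable field is not, iff, for every $X$, every $\kappa$-centered family on $X$ is supported by a finitely additive probability on $\cP(X)$ with no null cover.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{necessary} shows that the conditions on $\kappa$ are necessary, and Lemma \ref{sufficient} shows that they are sufficient.
\end{proof}

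For regular $\kappa$, the two-valued version of the condition in (a) is $\omega_1$-strong compactness \cite{BM}. Related real-valued axioms are discussed in \cite[Sections 8 and 9]{Fremlin}. To treat both parts together, call a finitely additive probability \emph{good} if it is countably additive, in part (a), or if it has no null cover, in part (b). In both cases a probability which is a marginal of a good one is good. Also, a probability is good iff its restrictions to all countable subfields are good.

\begin{lemma}
\label{necessary}
If there is a system as in part (a) or (b) of Theorem \ref{thmNumber}, then every $\kappa$-centered family $\cG$ on a set $X$ is supported by a good probability on $\cP(X)$.
\end{lemma}

\begin{proof}
In part (a), let $(K,\nu)$ be a one-point probability space. In part (b), let it be the compact model of an incoherent finitely additive probability $P$ on a countable field $\{A_1,A_2,\ldots\}$. On $X\times K$, put $R(G\times K)=1$ for $G\in\cG$, and $R(X\times D)=\nu(D)$ for measurable $D\subset K$. Let $\cE$ be the $\sigma$-field of sets $E\subset X\times K$ whose sections $E_x$ are measurable for all $x\in X$.

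Consider fewer than $\kappa$ events in the domain of $R^{\cE}$, and choose a point $x$ in all the members of $\cG$ involved. The product of the probability $E\mapsto\nu(E_x)$ on $\cE$ with a fair coin is countably additive, hence coherent, and it agrees with $R^{\cE}$ on these events. It follows that $R^{\cE}$ is coherent. Let $Q$ be a coherent extension to the generated field. By Lemma \ref{coin}, this field contains $E\times\{0,1\}$ for all $E\in\cE$. So $Q$ has a marginal $m$ on $\cP(X)$, which is coherent and supports $\cG$. In part (a), $m$ is then countably additive.

In part (b), suppose that $m$ has a null cover $(X_n)_{n\in\ZZ}$. Let $N(x)$ be the least $n$ with $x\in X_n$, so that $m(N\ge k)=1$ for every $k$. Put
\[
\varphi(x,y,c)=\psi\big(y,\{A_1,\ldots,A_{N(x)}\}\big).
\]
For fixed $x$, this depends only on finitely many coordinates of $y$. Hence each $\varphi^{-1}(A_k)$ is in the domain of $Q$. Lemma \ref{transfer}, applied to any finitely additive extension of $Q$ to all sets, shows that $P$ is a marginal of $Q$. This contradicts the incoherence of $P$.
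\end{proof}

The converse adapts the standard proof that a fine measure yields compactness for infinitary logic; see \cite[Chapter 20]{Jech}.

\begin{lemma}
\label{sufficient}
If, for every $X$, every $\kappa$-centered family on $X$ is supported by a good probability on $\cP(X)$, then there is a system as in the corresponding part of Theorem \ref{thmNumber}.
\end{lemma}

\begin{proof}
Let the books be the priced families $(A_i,p_i)_{i\in I}$ with $|I|<\kappa$ such that no good probability on the field generated by the $A_i$ gives each $A_i$ the value $p_i$. Condition (B1) holds because finite balances have expectation zero under any probability which fits the prices. Condition (B2) holds because goodness passes to marginals. Since $\kappa$ is uncountable, an assignment on a field is coherent iff it is a good probability. In part (b), the probability which vanishes on finite sets, on the field of finite and cofinite subsets of $\ZZ$, is therefore incoherent. It remains to prove the extension property.

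Let $P$ be coherent on $\cC$, and let $X=\{\cD\subset\cC:|\cD|<\kappa\}$. For each $\cD\in X$, choose a good probability $Q_{\cD}$ on $\cF(\cD)$ which agrees with $P$ on $\cD$. The sets $\{\cD\in X:A\in\cD\}$, for $A\in\cC$, form a $\kappa$-centered family. Let $m$ be a good probability on $\cP(X)$ which supports it. For $E\in\cF(\cC)$, the set $X_E=\{\cD:E\in\cF(\cD)\}$ contains a finite intersection of members of this family, so $m(X_E)=1$. Let $q_E(\cD)=Q_{\cD}(E)$ on $X_E$, let $q_E=0$ elsewhere, and put
\[
Q(E)=\int_X q_E\,dm.
\]
Then $Q$ is a finitely additive probability on $\cF(\cC)$ which extends $P$. We show that it is good, and hence coherent.

In part (a), let $E\in\cF(\cC)$ be the disjoint union of $E_1,E_2,\ldots\in\cF(\cC)$. Then $q_E=\sum_nq_{E_n}$ on $X_E\cap\bigcap_nX_{E_n}$, a set of probability one. Monotone convergence gives $Q(E)=\sum_nQ(E_n)$.

In part (b), suppose that $(E_n)_{n\in\ZZ}$ is a null cover for $Q$. The countably many sets
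\[
X\setminus X_{E_n}\quad\text{and}\quad\{q_{E_n}\ge1/k\}\qquad(n,k\in\ZZ)
\]
are $m$-null. Since $m$ has no null cover, some $\cD$ lies in none of them. Then $(E_n)_{n\in\ZZ}$ is a null cover for $Q_{\cD}$, a contradiction.
\end{proof}

\begin{corollary}
\label{large}
Let $\Pi$ have fewer than $\kappa$ bets and the extension property, and let every countably additive probability be coherent in $\Pi$. Suppose that there is no weakly inaccessible cardinal at most $\kappa$, or that there is no inner model with a measurable cardinal. Then every finitely additive probability on a countable field is coherent in $\Pi$.

If instead $\kappa$ is strongly compact, then there is a system as in Theorem \ref{thmNumber}(a).
\end{corollary}

\begin{proof}
The complements of the points of $\kappa$ form a $\kappa$-centered family. If the first conclusion fails, Theorem \ref{thmNumber}(b) gives a finitely additive probability on $\cP(\kappa)$ which vanishes on points and has no null cover. The $\sigma$-ideal $\mathcal{I}$ generated by its null sets is proper and contains the points. Sets outside $\mathcal{I}$ have positive probability, so every disjoint family of them is countable.

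Let $\delta$ be the least cardinal such that some $\delta$ members of $\mathcal{I}$ have their union outside $\mathcal{I}$. Then $\aleph_0<\delta\le\kappa$, and these members $(E_\xi)_{\xi<\delta}$ can be taken disjoint. The ideal $\{D\subset\delta:\bigcup_{\xi\in D}E_\xi\in\mathcal{I}\}$ is proper, $\delta$-complete and $\omega_1$-saturated, and it contains the points. A cardinal which carries such an ideal is weakly inaccessible, by Ulam's argument, and is measurable in an inner model, by Solovay's theorem \cite{Solovay}; see \cite[Chapters 10 and 22]{Jech}. This contradicts either assumption.

If $\kappa$ is strongly compact, then a $\kappa$-centered family generates a $\kappa$-complete filter, which extends to a $\kappa$-complete ultrafilter. This ultrafilter is a countably additive probability which supports the family.
\end{proof}

\section{Conclusions}

Table 1 collects the consequences of the extension property. Its first three rows show that the counterexamples of \cite{SK} do not come from the particular convergence conditions studied there. Within each of these three classes of systems, the extension property characterizes de Finetti's coherence. In particular, a system of countably many bets which rejects even one finitely additive probability must either reject the uniform distribution, as system 3 does, or lack the extension property, as systems 2, 2B and 2A do.

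\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
System & Assumed coherent & The extension property implies\\
\hline
countable & uniform distribution & equivalence to system 1 (Theorem \ref{thmCountable})\\[0.25em]
symmetric, with any & all countably additive & equivalence to system 1 (Theorem \ref{thmSymmetric})\\
number of bets & probabilities & \\[0.25em]
convergent & nothing & equivalence to system 1 (Theorem \ref{thmConvergent})\\[0.25em]
fewer than $\kappa$ bets, with no & all countably additive & coherence of all finitely additive\\
weakly inaccessible $\le\kappa$ & probabilities & probabilities on countable fields\\
 & & (Corollary \ref{large})\\
\hline
\end{tabular}
\caption{Consequences of the extension property.}
\end{table}

Theorem \ref{thmNumber} identifies the cardinals $\kappa$ for which fewer than $\kappa$ bets can justify countable additivity on arbitrary collections. Strongly compact cardinals are among them, and in the constructible universe there are none. By Theorem \ref{thmSymmetric}, a system which achieves this is never symmetric, however many bets it allows.

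The last row of Table 1 concerns only countable fields. We do not know whether, under the hypotheses of the first part of Corollary \ref{large}, the system must be equivalent to system 1.

\end{document}
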